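# Data Cleaning and the Minimum Covariance Determinant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data cleaning deletes the observation with the largest Mahalanobis distance, refits the mean and covariance, and repeats. We ask which observations it keeps. Take a sample of size $n$, in fixed dimension, from an elliptical density with a continuous, strictly decreasing radial profile. We show that the $k$ observations left by cleaning are those of the minimum covariance determinant subset of size $k$, with $O(\log n)$ exceptions. This holds almost surely, simultaneously for all $an\le k\le bn$, where $0<a<b<1$. No moments are needed. The result extends to continuous positive densities whose self-consistent ellipsoids are unique, nondegenerate and strictly nested, and it yields the limiting distribution of the cleaned mean.

We also determine, to within one point, how much contamination breaks down the cleaned mean at a dataset in general position, when the number of retained points is prescribed. For Gaussian data cleaned down to one half, the limiting breakdown point is about 0.146 in two dimensions and 0.113 in three.

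**AMS Subject Classification.** Primary 62F35. Secondary 62H12, 62G20.

**Key Words and Phrases.** Outlier rejection. Sequential deletion. Leverage. Minimum covariance determinant. Greedy algorithms. Breakdown point.

## 1. Introduction

Wilks (1963) proposed judging a multivariate observation by how much its removal shrinks the covariance determinant. For a dataset $W$ in $R^d$, this ranks the observations by

$$D^2(x;W)=(x-Ave(W))^T\,Cov(W)^{-1}(x-Ave(W)),$$

where $Cov$ has divisor $\#W$. Repeated use of the idea gives *data cleaning*. Start from the full dataset $W_n=X$, and obtain $W_{k-1}$ from $W_k$ by deleting a point that maximizes $D^2(\cdot\,;W_k)$. The *cleaned mean* is the average of the set at which one stops. Sequential deletion of this kind appears in Dempster and Gasko (1981), and underlies the outlier tests of Rosner (1983) and Caroni and Prescott (1992).

Donoho and Gasko (1987) showed that the breakdown point of a cleaned mean is at most $1/(d+1)$. They also remarked that its behavior by traditional criteria was unknown. The obstacle is that $W_k$ results from $n-k$ irrevocable decisions, each based on a different fit. It need not minimize a criterion or solve an estimating equation.

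There is another way to use Wilks's determinant. The *minimum covariance determinant* (MCD) subset $H_k$ minimizes $\det Cov$ over all subsets of size $k$ (Rousseeuw, 1985). For $k$ near $n/2$, its average has breakdown point near $1/2$. Its asymptotic theory is due to Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2010, 2012). Cleaning is the greedy algorithm for this minimization, which suggests a question:

*When nobody has tampered with the data, how different are $W_k$ and $H_k$?*

One might expect the early mistakes of cleaning to accumulate. They do not. For the distributions we call regular, and for $k/n$ bounded away from 0 and 1, we prove that almost surely

$$\#(W_k\setminus H_k)=O(\log n).\tag{1.1}$$

The regular distributions include the elliptical ones with a continuous, strictly decreasing radial profile, however heavy the tails. They also include every continuous, positive, strictly unimodal density on the line, however skew.

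In these cases the cleaned mean and the MCD mean differ by $O(\log n/n)$, far less than the sampling error of either. Thus a standard example of low breakdown and a standard example of high breakdown are nearly the same statistic on good data. We go on to find the amount of contamination at which cleaning fails.

### Contents of Paper

Section 2 introduces leverage and the regularity conditions. Section 3 states (1.1) and its consequences. Section 4 treats breakdown, and Section 5 discusses earlier work and the limits of our results. The proofs are collected in Section 6.

## 2. Leverage and Balanced Ellipsoids

Write $z=z(x)=(1,x^T)^T$ and $S(W)=\sum_{x\in W}zz^T$. The *leverage* of $x$ relative to $W$ is

$$\ell(x;W)=\sup_h\frac{h(x)^2}{\sum_{y\in W}h(y)^2},\tag{2.1}$$

where $h$ runs over affine functions and $0/0=0$. If $W$ affinely spans $R^d$, then

$$\ell(x;W)=z^TS(W)^{-1}z=\frac{1+D^2(x;W)}{\#W}.$$

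So cleaning deletes a point of largest leverage. We use this as the definition when $Cov(W)$ is singular. Ties may be broken in any way.

Call a nonempty dataset $V$ *$t$-clean* if $\ell(x;V)\le t$ for all $x\in V$.

**Lemma 2.1.**

(a) *If $V\subset W$, then $\ell(x;V)\ge\ell(x;W)$.*

(b) *If $W$ spans, then $\det S(W)=(\#W)^{d+1}\det Cov(W)$. Deleting $x$ multiplies $\det S(W)$ by $1-\ell(x;W)$, and adjoining $x$ multiplies it by $1+\ell(x;W)$.*

(c) *If $X$ has a $t$-clean subset, then cleaning reaches a $t$-clean set. The first one reached, $Core_t(X)$, contains every $t$-clean subset of $X$. Each previously deleted point has leverage greater than $t$ relative to $Core_t(X)$.*

Part (c) is essentially due to Dunagan and Vempala (2004).

Now let $P$ have a continuous, everywhere positive density $f$. Call an ellipsoid $E$ *balanced* if it is a Mahalanobis ball for the mean and covariance of $P$ conditioned on $E$. Its *content* is $P(E)$.

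We describe ellipsoids by pairs $\theta=(A,\lambda)$, with $A$ a symmetric matrix of order $d+1$ and $\lambda$ real. The inner product of two pairs is $\mathrm{tr}(A\tilde A)+\lambda\tilde\lambda$. Put $e=(0,1)$ and

$$\phi(x)=(zz^T,-1),\qquad q_\theta(x)=\langle\theta,\phi(x)\rangle=z^TAz-\lambda,\qquad E(\theta)=\{q_\theta\le0\}.$$

Let $\Theta$ be the open set where $A$ is positive definite and $\min q_\theta<0$. On $\Theta$ define

$$\Psi(\theta)=\int_{E(\theta)}\phi\,dP-(A^{-1},0).$$

The equation

$$\Psi(\theta)=-g\,e\tag{2.2}$$

says that $P(E(\theta))=g$ and $A^{-1}=\int_{E(\theta)}zz^T\,dP$. Its solutions correspond one to one with the balanced ellipsoids of content $g$. The map $\Psi$ has a continuous derivative $J(\theta)$, given in (6.1).

**Definition.** A distribution $P$ with a continuous positive density is *regular* if the following hold for each $g\in(0,1)$.

* **(R1)** Equation (2.2) has exactly one solution $\theta(g)=(A(g),\lambda(g))$. We write $E_g=E(\theta(g))$.
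* **(R2)** $J_g=J(\theta(g))$ is nonsingular.
* **(R3)** $\langle\theta'(g),\phi(x)\rangle<0$ for every $x$ on the boundary of $E_g$.

By the inverse function theorem, (R1) and (R2) make $\theta(\cdot)$ continuously differentiable, with

$$J_g\,\theta'(g)=-e.\tag{2.3}$$

Uniqueness and nonsingularity conditions of this kind are familiar from MCD theory. Condition (R3) is the one needed specially for cleaning. It says that the whole boundary of $E_g$ moves outward at positive speed as $g$ increases.

**Proposition 2.2.** *$P$ is regular in each of the following cases.*

(i) *$f(x)=(\det\Sigma)^{-1/2}f_0(|\Sigma^{-1/2}(x-x_0)|)$, with $f_0$ continuous and strictly decreasing on $[0,\infty)$.*

(ii) *$d=1$, and $f$ is continuous, strictly increasing to the left of some point, and strictly decreasing to its right.*

In case (i), let $\omega_d$ be the volume of the unit ball, and define $r=r(g)$, $v=v(g)$ and $w=w(g)$ by

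$$g=\int_{|x|\le r}f_0(|x|)\,dx,\qquad v=\frac1d\int_{|x|\le r}|x|^2f_0(|x|)\,dx,\qquad w=\omega_dr^df_0(r).\tag{2.4}$$

The balanced ellipsoids are then bounded by density contours, and

$$\lambda(g)=1/g+r^2/v.\tag{2.5}$$

## 3. Agreement of Cleaning with the MCD

Throughout, $d$ is fixed and $X=X^{(n)}$ consists of the first $n$ terms of an i.i.d. sequence from $P$.

**Theorem 3.1.** *Let $P$ be regular and $0<a<b<1$. There is a constant $C=C(P,a,b)$ such that, with probability 1, for all large $n$ and all $k$ with $an\le k\le bn$,*

$$\#(W_k\setminus H_k)\le C\log n,$$

$$|Ave(W_k)-Ave(H_k)|+\|Cov(W_k)-Cov(H_k)\|\le C\,\frac{\log n}{n},$$

$$1\le\frac{\det Cov(W_k)}{\det Cov(H_k)}\le1+C\Big(\frac{\log n}{n}\Big)^2.$$

Here is the mechanism, informally. Call a deleted point a *regret* if, under the current fit, it is no more discrepant than some retained point. Suppose regrets make up a fraction $\sigma$ of the sample. They lie near the edge of the retained set, and cost only about $\sigma^2$ in log determinant. They also force the retained points to fill a larger ellipsoid. Each further deletion therefore gains about $\sigma/n$ on the corresponding step of the MCD. Since cleaning can never overtake the MCD, regrets cannot build up.

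Some nesting condition is unavoidable, whatever order of deletion is used.

**Proposition 3.2.** *Let $P$ have a continuous positive density and satisfy (R1). Suppose $E_g\not\subset E_\gamma$ for some $g<\gamma$, and put $k=\lceil gn\rceil$, $j=\lceil\gamma n\rceil$. There is $c>0$ such that, with probability 1, for large $n$, all subsets $V\subset V'\subset X$ of sizes $k$ and $j$ satisfy*

$$\#(V\setminus H_k)+\#(V'\setminus H_j)\ge cn.$$

Theorem 3.1 supplies a classical limit theory for the cleaned mean.

**Proposition 3.3.** *Let $P$ be regular and $0<a<b<1$. Center $Ave(W_{\lceil gn\rceil})$ and $Cov(W_{\lceil gn\rceil})$ at the mean and covariance of $P$ conditioned on $E_g$, and multiply by $\sqrt n$. The resulting processes, indexed by $g\in[a,b]$, converge jointly in law, in the uniform norm, to a continuous centered Gaussian process.*

*In case (i) of Proposition 2.2,*

$$\sqrt n\,\big(Ave(W_{\lceil gn\rceil})-x_0\big)\ \Rightarrow\ \frac{\Sigma^{1/2}\,\mathbf B(v(g))}{g-w(g)},$$

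*where $\mathbf B$ is standard Brownian motion in $R^d$. In this case, any stopping rule whose retained fraction tends in probability to a constant $g\in(0,1)$ gives an asymptotically normal cleaned mean with asymptotic covariance $v\Sigma/(g-w)^2$.*

The most common rule stops when no distance exceeds a cutoff. Let $F_j$ denote the $\chi^2_j$ distribution function.

**Proposition 3.4.** *Let $P=N(x_0,\Sigma)$, and stop as soon as all retained points have $D^2\le t$.*

*If $t>d+2$, let $r$ be the unique positive solution of $r^2F_d(r^2)=t\,F_{d+2}(r^2)$. The retained fraction tends almost surely to $F_d(r^2)$, and the cleaned mean is asymptotically normal with efficiency $F_{d+2}(r^2)$.*

*If $0<t\le d+2$, the retained fraction tends almost surely to 0.*

## 4. Breakdown Properties of the Cleaned Mean

We now adjoin an arbitrary dataset $Y$ of size $m$ to $X$. As in Donoho and Gasko (1987), the breakdown point $\varepsilon^*$ is the least fraction $m/(n+m)$ for which the estimate is unbounded as $Y$ varies.

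A remote outlier in direction $u$ inflates the variance in that direction, so the good points are judged by their remaining $d-1$ coordinates. Let $\ell_u(x;V)$ be the leverage after projecting along $u$. Equivalently, restrict (2.1) to functions $h$ that are constant in direction $u$. Define

$$m_k(X)=\inf_{|u|=1}\ \max_{V\subset X,\ \#V\ge k}\ \min_{x\in V}\ \frac1{\ell_u(x;V)}.$$

**Proposition 4.1.** *Let $X$ be in general position, let $d+1\le k\le n$, and clean $X\cup Y$ down to $k$ points. If $m<m_k(X)$, the retained points lie in a bounded set that does not depend on $Y$. If $m>m_k(X)$, their average can be made arbitrarily large by putting all of $Y$ at one site.*

The values $\ell_u(x;V)$, $x\in V$, sum to $d$. Hence $m_k(X)\le n/d$, which recovers the bound $1/(d+1)$ up to rounding. The true value can be considerably smaller.

For $0<g<1$, let $T_g$ be the cleaned mean that retains $\lceil gN\rceil$ out of $N$ points.

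**Proposition 4.2.** *Let $d\ge2$, and let $P$ be as in Proposition 2.2(i). Let $Q$ be a $(d-1)$-dimensional marginal of the density $f_0(|x|)$, and let $\lambda_Q$ be the function (2.5) for $Q$. Then, almost surely,*

$$\varepsilon^*(T_g,X^{(n)})\to\frac{\mu^*}{1+\mu^*},\qquad\text{where}\quad\mu^*=\sup_{g<\gamma<1}\min\Big\{\frac1{\lambda_Q(\gamma)},\ \frac\gamma g-1\Big\}.$$

For Gaussian $P$ and $g=1/2$, numerical evaluation gives 0.146 for $d=2$ and 0.113 for $d=3$. The earlier upper bounds are $1/3$ and $1/4$.

In high dimensions the earlier bound is asymptotically sharp at the Gaussian. Indeed $\lambda_Q\ge d$, and $\lambda_Q(\gamma)/d\to1/\gamma$ for each fixed $\gamma$. So $d\mu^*\to1$.

A smaller fraction of gross outliers leaves no trace on the later stages of cleaning.

**Proposition 4.3.** *Let $P$ be regular, $0<\gamma<1$ and $0<\mu<1/\lambda(\gamma)$. There is $\rho<\infty$ such that the following holds with probability 1 for large $n$. For every $Y$ consisting of at most $\mu n$ points, all of norm greater than $\rho$, the cleanings of $X$ and of $X\cup Y$ pass through a common set containing $X\cap E_\gamma$.*

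Theorem 3.1 therefore also describes the cleaning of such contaminated samples, for $b<\gamma$, in terms of the MCD subsets of the good data.

## 5. Discussion

### 5.1. Procedures that readmit observations

The closest earlier results concern the forward search, which grows a subset from a robust start. Cerioli, Farcomeni and Riani (2014) prove its consistency at the multivariate normal model. Johansen and Nielsen (2016) give its limit theory in regression. The concentration steps of Rousseeuw and Van Driessen (1999) are also related.

Each step of these procedures selects a new subset from the entire sample, so it can undo earlier choices. Cleaning starts from a nonrobust fit and cannot undo anything. Controlling the resulting regrets is the new part of our proof. We know of no earlier result identifying the subsets kept by cleaning with MCD subsets.

### 5.2. Ingredients from earlier work

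Linearizing the ellipsoid equations follows Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012). The variance in Proposition 3.3 is the MCD variance found there. Nonsingularity at elliptical laws was shown by Cator and Lopuhaä (2010) in other coordinates. Reflection and permutation symmetry were used to prove uniqueness of robust functionals by Tatsuoka and Tyler (2000).

The attack by a single remote cluster is that of Donoho and Gasko (1987). Proposition 4.1 shows that, in the best direction, it is optimal to within one point. Breakdown points of univariate rejection rules were studied by Hampel (1985).

### 5.3. Computation

Computing the MCD is NP-hard when the dimension is part of the input (Bernholt and Fischer, 2004). One pass of cleaning costs $O(n^2d^2)$ operations. Under Theorem 3.1, that pass solves the MCD problem for every size between $an$ and $bn$, with relative error $O((\log n/n)^2)$.

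### 5.4. What remains open

Theorem 3.1 does not cover growing dimension, or retained fractions tending to 0 or 1. We do not know whether $\log n$ is the exact order of the largest discrepancy.

## 6. Proofs

### 6.1. Notation and Background

Let $P_n$ be the empirical distribution, and let $\Psi_n$ be $\Psi$ with $P_n$ in place of $P$. Put

$$L=\frac{\log n}{n}.$$

The letters $c,C$ denote positive nonrandom constants that may change from line to line. We use Bernstein's inequality, and the Glivenko–Cantelli and Donsker properties of bounded Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996). In this subsection $P$ has a continuous positive density.

**The derivative.** Polar coordinates about an interior point of $E(\theta)$ show that $\Psi$ is continuously differentiable. When $\theta$ moves in direction $\eta=(B,\beta)$, the boundary has outward velocity $-\langle\eta,\phi\rangle/|\nabla q_\theta|$. Hence

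$$J(\theta)\eta=(A^{-1}BA^{-1},0)-\int_{\partial E(\theta)}\phi\,\langle\eta,\phi\rangle\,\frac{f}{|\nabla q_\theta|},\tag{6.1}$$

where the integral is with respect to surface measure. In particular, **$J(\theta)$ is self-adjoint**.

**Regrets.** For a spanning subset $W\subset X$ put

$$M(W)=S(W)/n,\qquad\lambda(W)=n\max_{x\in W}\ell(x;W),\qquad\theta(W)=(M(W)^{-1},\lambda(W)).$$

Then $W\subset E(\theta(W))$. The set of regrets is $R(W)=(X\cap E(\theta(W)))\setminus W$. From the definitions,

$$\Psi_n(\theta(W))=-\frac{\#W}{n}\,e+\frac1n\sum_{x\in R(W)}\phi(x).\tag{6.2}$$

By Lemma 2.1(c), a spanning core has no regrets.

**Lemma 6.1.** *For each compact $K\subset\Theta$ there is $C$ such that, almost surely, for large $n$, all $\theta,\tilde\theta\in K$ and all $t\ge0$,*

$$\|\Psi_n(\theta)-\Psi(\theta)\|\le C\sqrt L,\tag{6.3}$$

$$\|(\Psi_n-\Psi)(\theta)-(\Psi_n-\Psi)(\tilde\theta)\|\le C\Big(\sqrt{L\|\theta-\tilde\theta\|}+L\Big),\tag{6.4}$$

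$$P_n\{|q_\theta|\le t\}\le C(t+L),\qquad P_n\{0<q_\theta\le CL\}>0.\tag{6.5}$$

**Proof.** The ellipsoids lie in a fixed ball, on which $\phi$ is bounded and $f$ is bounded above and away from zero. Near their boundaries $|\nabla q_\theta|$ is also bounded above and away from zero. Thus $P\{|q_\theta|\le t\}\le Ct$, and $P\{0<q_\theta\le t\}\ge ct$ for small $t$. Moreover,

$$E(\theta)\,\triangle\,E(\tilde\theta)\subset\{|q_\theta|\le C\|\theta-\tilde\theta\|\}.\tag{6.6}$$

So each coordinate of $\phi\,(1_{E(\theta)}-1_{E(\tilde\theta)})$ is bounded and has variance at most $C\|\theta-\tilde\theta\|$.

Take a $1/n$-net of $K$ of polynomial size. Bernstein's inequality and the Borel–Cantelli lemma give (6.3) and (6.4) on the net. They also show that the shells $\{|q_\theta|\le C/n\}$ of net points have empirical mass $O(L)$, uniformly. By (6.6), the bounds extend to all of $K$.

For (6.5) with small $t$, enlarge $K$ slightly and apply the last coordinate of (6.4) to $\theta$ and $\theta\pm te$. For $t$ bounded away from zero, the upper bound is trivial. ∎

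**Lemma 6.2.** *Fix $a,\Lambda>0$. Almost surely, for large $n$, every $W\subset X$ with $\#W\ge an$ has $M(W)\ge cI$, where $c$ depends only on $P$ and $a$. If also $\lambda(W)\le\Lambda$, then $M(W)\le CI$ and $\#W\le b_\Lambda n$, for constants $C<\infty$ and $b_\Lambda<1$.*

**Proof.** Hyperplanes are $P$-null. By compactness, there is $t>0$ with $P\{|\xi^Tz|\le t\}<a/4$ for all unit vectors $\xi$. By the Glivenko–Cantelli property, the empirical probabilities are eventually below $a/2$. Hence $\xi^TM(W)\xi\ge at^2/2$.

Suppose $\lambda(W)\le\Lambda$, and write $M=M(W)$. By (2.1), $(\xi^Tz)^2\le\Lambda\,\xi^TM\xi$ for each $x\in W$. So for unit $\xi$ and any $\rho_0$,

$$\xi^TM\xi\le(1+\rho_0^2)\frac{\#W}{n}+\Lambda\,\frac{\#\{x\in W:|x|>\rho_0\}}{n}\;\xi^TM\xi.\tag{6.7}$$

Choosing $\rho_0$ with $\Lambda P\{|x|>\rho_0\}<1/2$ bounds $M$. Since $|z|^2\le\Lambda\|M\|$ on $W$, the set $W$ lies in a fixed ball. That ball has probability less than 1. ∎

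We work on one event of probability 1 on which these lemmas hold for an exhausting sequence of compact sets and for all rational $a,\Lambda$.

**Lemma 6.3.** *Assume (R1). Suppose that, along some sequence $n\to\infty$, subsets $W\subset X^{(n)}$ satisfy $\#W/n\to g\in(0,1)$ and $\#R(W)/n\to0$. Then $\theta(W)\to\theta(g)$.*

**Proof.** Since $M(W)\ge cI$, the ellipsoid $E(\theta(W))$ contains $\{|z|^2\le c\lambda(W)\}$. Its empirical mass tends to $g<1$, so $\lambda(W)$ is bounded. By Lemma 6.2, so is $M(W)$.

The average of $D^2(\cdot\,;W)$ over $W$ is $d$, which gives

$$\min_xq_{\theta(W)}(x)=-\frac n{\#W}\max_{x\in W}D^2(x;W)\le-d.$$

Thus $\theta(W)$ stays in a compact subset of $\Theta$. By (6.2) and (6.3), each limit point solves (2.2). ∎

The next fact is known (Cator and Lopuhaä, 2012, Proposition 4.2).

**Lemma 6.4.** *If the observations are distinct and $H_k$ spans, then $R(H_k)$ is empty.*

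**Proof.** Put $M=M(H_k)$. Exchanging a regret for a point of $H_k$ of largest leverage would give a matrix $\tilde M\ne M$ with $\mathrm{tr}(M^{-1}\tilde M)\le d+1$. The arithmetic–geometric mean inequality then gives $\det\tilde M<\det M$. This contradicts the minimality of $H_k$. ∎

**Lemma 6.5.** *Let $P$ be regular and $0<a<b'<1$. For every $\delta>0$ there are $\epsilon>0$ and $C_\delta$ such that the following holds almost surely for large $n$. If $g\in[a,b']$, both $\theta$ and $\tilde\theta$ are within $\epsilon$ of $\theta(g)$, and $\psi=\Psi_n(\theta)-\Psi_n(\tilde\theta)$, then*

$$\|\theta-\tilde\theta-J_g^{-1}\psi\|\le\delta\|\psi\|+C_\delta L.$$

*In particular, $\|\theta-\tilde\theta\|\le C(\|\psi\|+L)$.*

**Proof.** Fix $\delta'\in(0,1)$. Uniform continuity of $J$ near the curve $\theta([a,b'])$, together with (6.4), gives for small $\epsilon$

$$\|\psi-J_g(\theta-\tilde\theta)\|\le\delta'\|\theta-\tilde\theta\|+CL/\delta'.$$

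The inverses $J_g^{-1}$ are uniformly bounded. For small $\delta'$ it follows that $\|\theta-\tilde\theta\|\le C(\|\psi\|+L/\delta')$, with $C$ independent of $\delta'$. Substitute this in the right side, and take $\delta'$ small in terms of $\delta$. ∎

### 6.2. Proofs for Section 2

**Proof of Lemma 2.1.** Part (a) follows from (2.1). Part (b) consists of the Schur complement formula and the formula for the determinant of a rank-one update.

For (c), let $V$ be $t$-clean. Suppose $W_k\supset V$ and $W_k$ is not $t$-clean. The next point deleted has leverage greater than $t$, so by (a) it is not in $V$. Hence $V$ survives until a $t$-clean set is reached, and one must be reached. Each point deleted earlier had leverage greater than $t$ in a superset of the core. Another use of (a) completes the proof. ∎

**Proof of Proposition 2.2(i).** An affine change of $x$ is a linear change of $z$, and preserves (R1)–(R3). So take $x_0=0$ and $\Sigma=I$. Balls centered at 0 are balanced.

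Conversely, let $E$ be balanced. After a rotation, $E=\{p+Dy:|y|\le1\}$ with $D$ diagonal and positive. Under the density proportional to $f_0(|p+Dy|)$ on the unit ball, $y$ must have mean 0 and covariance proportional to $I$.

If $p_i\ne0$, pair each $y$ with its reflection in coordinate $i$. Since $f_0$ is strictly decreasing, the mean of $y_i$ has sign opposite to $p_i$. Therefore $p=0$.

If $D_{ii}>D_{jj}$, pair each $y$ with the point $\tilde y$ obtained by exchanging coordinates $i$ and $j$. We have

$$|Dy|^2-|D\tilde y|^2=(D_{ii}^2-D_{jj}^2)(y_i^2-y_j^2),$$

so $y_i^2-y_j^2$ has negative mean, which is impossible. Thus $E$ is a centered ball, and (R1) holds. In the notation (2.4),

$$A(g)^{-1}=\mathrm{diag}(g,vI),\qquad q_{\theta(g)}(x)=(|x|^2-r^2)/v.$$

This also gives (2.5).

For (R2), let $\eta=(B,\beta)$ with

$$B=\begin{pmatrix}\alpha&p^T\\p&B_0+\alpha'I\end{pmatrix},\qquad\mathrm{tr}\,B_0=0.$$

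On the sphere $|x|=r$ we have $\langle\eta,\phi\rangle=t+2p^Tx+x^TB_0x$, where $t=\alpha+\alpha'r^2-\beta$. The boundary measure in (6.1) is uniform, with total mass $\kappa=d\,vw/(2r^2)$. The second and fourth moments of the uniform law on the sphere give

$$J_g\eta=\left(\begin{pmatrix}g^2\alpha-\kappa t&v(g-w)p^T\\[2pt]v(g-w)p&v\big(v-\frac{wr^2}{d+2}\big)B_0+\big(v^2\alpha'-\frac{\kappa tr^2}{d}\big)I\end{pmatrix},\ \kappa t\right).\tag{6.8}$$

Since $f_0(|x|)>f_0(r)$ inside the ball, $g>w$ and $v>wr^2/(d+2)$. So $J_g\eta=0$ forces first $t=0$, then $B=0$, and then $\beta=0$.

Finally, on $|x|=r$ we have $\langle\theta'(g),\phi(x)\rangle=-2rr'(g)/v<0$. This is (R3). ∎

**Proof of Proposition 2.2(ii).** An interval $[x_1,x_2]$ of content $g$ is balanced exactly when

$$F(x_1,x_2)=\int_{x_1}^{x_2}\Big(x-\frac{x_1+x_2}2\Big)f(x)\,dx$$

vanishes. With $\bar f=g/(x_2-x_1)$, the partial derivatives are

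$$\partial_iF=(x_2-x_1)(f(x_i)-\bar f)/2,\qquad i=1,2.$$

Both are negative at a zero of $F$. Indeed, suppose $f(x_1)\ge\bar f$. By unimodality, the part of the interval where $f\ge\bar f$ has the form $[x_1,y]$. Then $F=\int_{x_1}^{x_2}(x-y)(f-\bar f)\,dx<0$. The other endpoint is treated in the same way.

Slide the interval to the right, keeping its content fixed. Then $F$ has negative derivative at each zero, so there is at most one zero. Also $\int_{-y}^y|x|f(x)\,dx=o(y)$ as $y\to\infty$. Hence $F>0$ when $x_1\to-\infty$, and $F<0$ when $x_2\to\infty$. This proves (R1).

Suppose $J_g\eta=0$. Along $\theta(g)+\epsilon\eta$ the content changes by $o(\epsilon)$, and $A^{-1}$ differs from $\int_Ezz^TdP$ by $o(\epsilon)$. The midpoint of $E(\theta)$ is $(A^{-1})_{01}/(A^{-1})_{00}$, with indices starting at 0. Therefore $F=o(\epsilon)$ too.

The Jacobian determinant of $(F,\text{content})$ with respect to the endpoints is $f(x_2)\partial_1F+f(x_1)\partial_2F<0$. So both endpoints have velocity zero, which means that $\langle\eta,\phi\rangle$ vanishes at both. Now (6.1) gives $B=0$, and then $\beta=0$. This proves (R2).

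Along the family $E_g$ we have $x_1'\partial_1F+x_2'\partial_2F=0$ and $f(x_2)x_2'-f(x_1)x_1'=1$. Hence $x_1'<0<x_2'$, which is (R3). ∎

### 6.3. Proofs for Section 3

**Proof of Theorem 3.1.** All statements are for sufficiently large $n$. Write

$$g_k=k/n,\qquad\theta_k=(A_k,\lambda_k)=\theta(W_k),\qquad\theta_k^*=(A_k^*,\lambda_k^*)=\theta(H_k).$$

We follow two quantities, the fraction of regrets and the gap in the criterion:

$$\sigma_k=\#R(W_k)/n,\qquad\Delta_k=\log\det M(W_k)-\log\det M(H_k)\ \ge0.$$

*Step 1. Cleaning passes through a large set with no regrets.*

Choose a ball of probability greater than $b$, and let $V$ be the part of the sample in it. Then $\#V>bn$. By Lemma 6.2, $\lambda(V)\le\Lambda$ for some constant $\Lambda$. Let $W_{k_0}=Core_{\Lambda/n}(X)$. Lemmas 2.1(c) and 6.2 give

$$bn<k_0\le b'n,\qquad\sigma_{k_0}=0,$$

for a constant $b'<1$.

Let $k_1$ be the least integer in $[an,k_0]$ such that $\sigma_k\le\sqrt L$ throughout $\mathcal I=\{k_1,\dots,k_0\}$. Put

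$$s=\max_{k\in\mathcal I}\sigma_k.$$

We shall prove that $s\le CL$ and $k_1=\lceil an\rceil$.

By Lemmas 6.3 and 6.4 and the continuity of $\theta(\cdot)$, both $\theta_k-\theta(g_k)$ and $\theta_k^*-\theta(g_k)$ tend to 0 uniformly on $\mathcal I$. These parameters therefore lie in a fixed compact set, and $\phi$ is uniformly bounded on their ellipsoids. From (6.2) and Lemma 6.5, for indices in $\mathcal I$,

$$\|\theta_k-\theta_k^*\|\le C(\sigma_k+L),\qquad\|\theta_{k-1}^*-\theta_k^*\|\le CL.\tag{6.9}$$

*Step 2. Regrets lie near the boundary.*

We claim that for $k\in\mathcal I$ and $x\in R(W_k)$,

$$\langle\theta'(g_k),\phi(x)\rangle\le-c,\qquad|q_{\theta_k^*}(x)|\le C(s+L).\tag{6.10}$$

There is $j\in\mathcal I$ with $j\ge k$ and

$$q_{\theta_k}(x)\le0\le q_{\theta_j}(x).\tag{6.11}$$

If $x\in W_{k_0}$, take $j$ such that $x$ was deleted from $W_j$; then $q_{\theta_j}(x)=0$. Otherwise take $j=k_0$, and use $\sigma_{k_0}=0$.

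Consider any limit point $(g,\gamma,y)$ of such triples $(g_k,g_j,x)$ as $n\to\infty$. It satisfies $g\le\gamma$ and $q_{\theta(g)}(y)\le0\le q_{\theta(\gamma)}(y)$. By (R3), the function $t\mapsto q_{\theta(t)}(y)$ has negative derivative at each of its zeros. So $g=\gamma$ and $y\in\partial E_g$.

It follows that $g_j-g_k\to0$ uniformly. The first inequality of (6.10) also follows, since (R3) holds uniformly over $g\in[a,b']$ by compactness.

Now apply Lemma 6.5 to $\theta_j^*$ and $\theta_k^*$. Here $\psi=-(g_j-g_k)e$, so (2.3) gives $J_{g_k}^{-1}\psi=(g_j-g_k)\theta'(g_k)$. For a small fixed $\delta$,

$$q_{\theta_j^*}(x)-q_{\theta_k^*}(x)\le(g_j-g_k)(-c+C\delta)+CC_\delta L\le CL.$$

By (6.9) and (6.11), $q_{\theta_j^*}(x)\ge-C(s+L)$ and $q_{\theta_k^*}(x)\le C(s+L)$. These three inequalities give the second part of (6.10).

*Step 3. The gap is at most quadratic in the regrets.*

By Lemma 6.4, $H_k=X\cap E(\theta_k^*)$. So a point of $W_k\triangle H_k$ is either a regret of $W_k$ or a member of $E(\theta_k)\triangle E(\theta_k^*)$. By (6.5), (6.6) and (6.9),

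$$\#(W_k\triangle H_k)\le Cn(\sigma_k+L).\tag{6.12}$$

Each of these points has $|q_{\theta_k^*}|\le C(s+L)$. For regrets this is (6.10), and for the others it follows from (6.6) and (6.9).

The function $\log\det$ is concave, and the two sets have equal size. Therefore

$$\Delta_k\le\mathrm{tr}\big(A_k^*(M(W_k)-M(H_k))\big)=\frac1n\sum_{W_k\setminus H_k}q_{\theta_k^*}-\frac1n\sum_{H_k\setminus W_k}q_{\theta_k^*}.$$

We conclude that

$$\Delta_k\le C(\sigma_k+L)(s+L),\qquad k\in\mathcal I.\tag{6.13}$$

*Step 4. Regrets make the gap shrink.*

Apply Lemma 6.5 to $\theta_k$ and $\theta_k^*$. Now $\psi=n^{-1}\sum_{R(W_k)}\phi(x)$, so $\|\psi\|\le C\sigma_k$. Self-adjointness of $J$, followed by (2.3) and (6.10), gives

$$\langle e,J_{g_k}^{-1}\psi\rangle=\langle J_{g_k}^{-1}e,\psi\rangle=-\langle\theta'(g_k),\psi\rangle\ge c\sigma_k.$$

Taking $\delta$ small and fixed, we obtain

$$\lambda_k-\lambda_k^*=\langle e,\theta_k-\theta_k^*\rangle\ge c\sigma_k-CL.\tag{6.14}$$

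Let $k-1,k\in\mathcal I$. By Lemma 2.1(b),

$$\log\det M(W_{k-1})-\log\det M(W_k)=\log(1-\lambda_k/n)\le-\lambda_k/n.$$

By (6.5), some observation $x$ has $0<q_{\theta_{k-1}^*}(x)\le CL$. It lies outside $H_{k-1}$, so $H_{k-1}\cup\{x\}$ competes with $H_k$. Using Lemma 2.1(b) and (6.9),

$$\log\det M(H_k)-\log\det M(H_{k-1})\le(\lambda_{k-1}^*+CL)/n\le(\lambda_k^*+CL)/n.$$

Add the last two displays and use (6.14). For suitable constants $C_1,c_1$,

$$\Delta_{k-1}-\Delta_k\le(C_1L-c_1\sigma_k)/n.\tag{6.15}$$

*Step 5. Regrets cannot appear quickly.*

Let $j\in\mathcal I$ and $an\le k\le j$. Here $k$ need not belong to $\mathcal I$. Put $t=(j-k)/n$.

The points of $W_j$ lie in a fixed ball, so $0\le M(W_j)-M(W_k)\le CtI$. Both matrices are at least $cI$. Hence $0\le A_k-A_j\le CtI$. Since $W_k\subset W_j$, this gives $\lambda_k\le\lambda_j+Ct$, and therefore

$$E(\theta_k)\subset\{q_{\theta_j}\le Ct\}.$$

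Count the observations on each side, using (6.5). We get $g_k+\sigma_k\le g_j+\sigma_j+C(t+L)$. Thus, for a constant $C_2$,

$$\sigma_k\le\sigma_j+C_2\Big(\frac{j-k}n+L\Big).\tag{6.16}$$

*Step 6. Conclusion.*

Put $C_0=2C_1/c_1$. Choose $k\in\mathcal I$ with $\sigma_k=s$. In proving $s\le CL$ we may assume that $s>4(C_0+C_2)L$. Let $j$ be the least index greater than $k$ with $\sigma_j\le C_0L$. It exists and lies in $\mathcal I$, because $\sigma_{k_0}=0$.

By (6.16), every $i\in\mathcal I$ with $k<i\le k+ns/(4C_2)$ has $\sigma_i\ge s/2>C_0L$. So $j$ lies beyond this range. Since $ns/(4C_2)\ge\log n\ge1$, at least $ns/(8C_2)$ indices strictly between $k$ and $j$ have $\sigma_i\ge s/2$.

For every $i$ strictly between $k$ and $j$, (6.15) gives $\Delta_{i-1}-\Delta_i\le-c_1\sigma_i/(2n)$. For $i=j$ the increment is at most $C_1L/n$. Summing,

$$0\le\Delta_k\le\Delta_j+\frac{C_1L}n-\frac{c_1}{32C_2}\,s^2.$$

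But (6.13) gives $\Delta_j\le CLs$, and $1/n\le s$. Hence $s^2\le CLs$, so $s\le CL$.

If $k_1-1\ge an$, then (6.16) gives $\sigma_{k_1-1}\le CL<\sqrt L$. This contradicts the choice of $k_1$. So $\mathcal I$ contains every integer in $[an,bn]$.

The three assertions now follow from (6.12), (6.9) and (6.13), respectively. For the second, note that $Ave(W)$ and $Cov(W)$ are smooth functions of $M(W)^{-1}$. ∎

**Proof of Proposition 3.2.** By Lemmas 6.3 and 6.4, together with (6.5) and (6.6),

$$n^{-1}\#(H_k\setminus H_j)\to P(E_g\setminus E_\gamma)>0.$$

If $V\subset V'$, then $H_k\setminus H_j\subset(H_k\setminus V)\cup(V'\setminus H_j)$. Finally, $\#(H_k\setminus V)=\#(V\setminus H_k)$. ∎

**Proof of Proposition 3.3.** Put $G_n(g)=\int_{E_g}\phi\,d(P_n-P)$. The sets $E_g$, $a\le g\le b$, are nested and bounded. So $\sqrt n\,G_n$ converges in law to a continuous Gaussian process.

Let $k=\lceil gn\rceil$. By (6.2) and the bound $\sigma_k\le CL$,

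$$\Psi_n(\theta_k)-\Psi_n(\theta(g))=-G_n(g)+O(L).$$

Since $\delta$ in Lemma 6.5 is arbitrary,

$$\theta_k-\theta(g)=-J_g^{-1}G_n(g)+o_P(n^{-1/2}),$$

uniformly in $g$. The first assertion follows by the delta method.

In the elliptical case take $x_0=0$ and $\Sigma=I$, and put $U_n(g)=\int_{|x|\le r}x\,dP_n$. By (6.8), the lower left block of $A_k$ is

$$-\frac{U_n(g)}{v(g-w)}+o_P(n^{-1/2}).$$

The lower right block tends to $I/v$. The center of $E(\theta_k)$, which is $Ave(W_k)$, is therefore $U_n(g)/(g-w)+o_P(n^{-1/2})$.

The process $\sqrt n\,U_n$ is centered, with covariance $v(\min(g,\gamma))I$ between indices $g$ and $\gamma$. This identifies the limit. The statement about stopping rules follows because the limit has continuous paths and the centering does not depend on $g$. ∎

**Proof of Proposition 3.4.** Here $g=F_d(r^2)$ and $v=F_{d+2}(r^2)$. The divergence theorem applied to $xf_0(|x|)$ gives $g-w=v$.

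Fix a small $a>0$. If the rule stops at $k\ge an$, then $\lambda_k\le(1+t)/a$. By Lemma 6.2, $k\le bn$ for some $b<1$, which we may take as close to 1 as we like. By the proof of Theorem 3.1, uniformly for $an\le k\le bn$,

$$\max_{x\in W_k}D^2(x;W_k)=g_k\lambda_k-1=\frac{g_k\,r(g_k)^2}{v(g_k)}+o(1).$$

Now $gr^2/v=d/\mathbb E|y|^2$, where $y$ has density proportional to $\exp(-r^2|y|^2/2)$ on the unit ball. The derivative of $\mathbb E|y|^2$ with respect to $r^2$ is $-\mathrm{Var}(|y|^2)/2<0$. So $gr^2/v$ increases strictly, from $d+2$ to $\infty$. Since $a$ is arbitrary, this determines the limiting retained fraction in both cases. For $t>d+2$, Proposition 3.3 gives the asymptotic covariance $\Sigma/v$. ∎

### 6.4. Proofs for Section 4

**Proof of Proposition 4.1.** Let $V\subset X$ have at least $d+1$ points. Let $Y'$ consist of a fixed positive number of copies of a point $y$, where $|y|\to\infty$ and $y/|y|\to u$. Put $S=S(V)$ and $\bar u=(0,u^T)^T$. The formula for the inverse of a rank-one update gives

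$$\ell(x;V\cup Y')\to z^TS^{-1}z-\frac{(z^TS^{-1}\bar u)^2}{\bar u^TS^{-1}\bar u}=\max_{\xi\perp\bar u}\frac{(\xi^Tz)^2}{\xi^TS\xi}=\ell_u(x;V).\tag{6.17}$$

Let $1\le m<m_k(X)$, and suppose the retained points are unbounded along some sequence of contaminations. Pass to a subsequence on which the order of deletion, by labels, is constant, and some retained point $y\in Y$ has $|y|\to\infty$ and $y/|y|\to u$. There is $V\subset X$ with $\#V\ge k$ and $\ell_u(x;V)<1/m$ for all $x\in V$.

Only $k$ points are retained, and $y$ is among them. So some point of $V$ is deleted. Let $x$ be the first, and let $Z\supset V\cup\{y\}$ be the dataset just before its deletion. By Lemma 2.1(a) and (6.17),

$$\limsup\ell(x;Z)<1/m.$$

Let $\tilde y$ be a contaminating point of largest norm in $Z$. Taking $h(\cdot)=\tilde y^T(\cdot)/|\tilde y|$ in (2.1) gives

$$\ell(\tilde y;Z)\ge\frac{|\tilde y|^2}{m|\tilde y|^2+\sum_i|X_i|^2}\to\frac1m.$$

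So $x$ did not have the largest leverage, a contradiction.

Now let $m>m_k(X)$. There is a direction $u$ such that every $V\subset X$ with $\#V\ge k$ contains a point with $\ell_u(x;V)>1/m$. Let $Y$ be $m$ copies of $tu$. There are finitely many sets $V$. So by (6.17), for large $t$, each of them contains a point with $\ell(x;V\cup Y)>1/m$.

Each of $m$ identical points has leverage at most $1/m$. Cleaning therefore deletes only good points until fewer than $k$ of them remain. The final set contains a copy of $tu$, and its average is unbounded as $t\to\infty$. ∎

**Proof of Proposition 4.2.** Take $x_0=0$ and $\Sigma=I$. Let $\pi_u$ be the orthogonal projection along $u$. The density of $Q$ is $\int f_0(\sqrt{|y|^2+t^2})\,dt$. It is finite, continuous and strictly decreasing in $|y|$, so $Q$ is regular.

Let $0<\mu<\mu^*$. Choose $\gamma<1$ with $\gamma>g(1+\mu)$ and $\lambda_Q(\gamma)<1/\mu$. Let $r$ and $v$ be the quantities (2.4) for $Q$ at content $\gamma$, and put

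$$V_u=\{x\in X:|\pi_ux|\le r\}.$$

By the Glivenko–Cantelli property, $n^{-1}S(\pi_uV_u)\to\mathrm{diag}(\gamma,v\pi_u)$ uniformly in $u$. So, uniformly in $u$,

$$\#V_u/n\to\gamma,\qquad n\max_{x\in V_u}\ell_u(x;V_u)\le\lambda_Q(\gamma)+o(1).$$

For large $n$, every $m\le\mu n$ thus satisfies $m<m_k(X)$ with $k=\lceil g(n+m)\rceil$. By Proposition 4.1 there is no breakdown.

Let $\mu>\mu^*$, and put $m=\lceil\mu n\rceil$ and $k=\lceil g(n+m)\rceil$. If $k>n$, a contaminating point must be retained, so a single remote cluster causes breakdown. It remains to exclude the possibility that $k\le n$ and $m_k(X)\ge m$ for infinitely many $n$.

Fix a direction $u$. For such $n$, the sample $\pi_uX$ from $Q$ has a $(1/m)$-clean subset of size at least $k$. The set $W=Core_{1/m}(\pi_uX)$ has no regrets, and $\lambda(W)\le1/\mu$. By Lemma 6.2, along a subsequence, $\#W/n\to\gamma\in[g(1+\mu),1)$. Lemma 6.3 then gives $\lambda_Q(\gamma)\le1/\mu$. Hence $\mu^*\ge\mu$, a contradiction. ∎

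**Proof of Proposition 4.3.** Choose $\Lambda$ with $\lambda(\gamma)<\Lambda<1/\mu$, and put $V=X\cap E_\gamma$. By the law of large numbers, $M(V)\to A(\gamma)^{-1}$. So $V$ is eventually $(\Lambda/n)$-clean. Let $W=Core_{\Lambda/n}(X\cup Y)$, which contains $V$.

Choose $\rho_0$ with $\Lambda(\mu+P\{|x|>\rho_0\})<1$. Inequality (6.7) applies to $M=S(W)/n$, and bounds $\|M\|$ by a constant independent of $Y$. Since $|z|^2\le\Lambda\|M\|$ on $W$, the set $W$ lies in a ball of fixed radius $\rho$ about the origin.

If $Y$ avoids this ball, then $W$ is a $(\Lambda/n)$-clean subset of $X$. Also $Core_{\Lambda/n}(X)$ is a $(\Lambda/n)$-clean subset of $X\cup Y$. By Lemma 2.1(c), each core contains the other. ∎
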